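# Parameter identification in linear causal models without independence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear causal models in which each error is an unknown, possibly nonlinear function of independent hidden sources. Existing theory for such general confounding uses the independences among the errors, so it identifies nothing once every pair of variables is confounded. We show that inequalities imposed by the hidden sources generically point-identify coefficients that independence cannot. The main result is a necessary and sufficient graphical criterion for an arbitrary pattern of sources, checkable in polynomial time. For example, with at least three variables and one source for each pair, all direct effects and the causal graph itself are identified. Our genericity condition holds for almost every confounding mechanism with finite variance. We also prove a uniqueness theorem for overcomplete mixtures of such dependent errors. For errors with tail index $\alpha$, an estimator that does not use $\alpha$ converges at rate $n^{-1/\alpha}$. This rate is minimax for every identifiable effect that independence fails to identify.

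## 1. Introduction

Let $X=(X_v)_{v\in V}$ be observed, and let $\mathcal G$ be a directed acyclic graph (DAG) on $V$. A linear structural equation model states that
$$X_v=\sum_{w\to v}\lambda_{wv}X_w+\varepsilon_v,\qquad v\in V. \tag{1.1}$$
Hidden confounders make the errors dependent. Tramontano, Drton and Etesami (2024), henceforth TDE, record the confounding by bidirected edges and leave its functional form open. They assume only the independences expressed by the missing bidirected edges, and they determine which coefficients these independences generically identify. If all pairs are confounded, no independence remains and no coefficient is identified.

This paper treats the hidden variable model from which those independences derive. A family $\mathcal F$ of subsets of $V$ lists the variables that each hidden source may affect, and
$$\varepsilon_v=g_v\big(U_F: F\in\mathcal F,\ F\ni v\big), \tag{1.2}$$
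where the $U_F$ are independent and the functions $g_v$ are unknown. We determine which coefficients are generically identifiable in this model.

**Example 1.1.** Let $1\to2\to3$ be an instrument, a treatment and an outcome. Add a direct effect $1\to3$ and a separate hidden source for each of the three pairs. The instrument now violates both exclusion and exogeneity. No two errors need be independent, and the joint third cumulant need not vanish: take each error to be the product of two random signs, one from each of its sources.

Nevertheless, all three coefficients are generically identifiable. Finner's inequality gives
$$P\big(|\varepsilon_1|,|\varepsilon_2|,|\varepsilon_3|>t\big)\le\prod_{v=1}^3P(|\varepsilon_v|>t)^{1/2}.$$
Thus one source can make two errors large together, but three large errors must be much rarer. A wrong coefficient lets some source leak into a third residual, and the inequality generically fails.

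Our results place each directed edge in one of three classes.

1. The criterion of TDE holds, and independence identifies the coefficient.
2. Their criterion fails but that of Theorem 3.4 holds. The coefficient is identified for almost every mechanism (Theorem 5.4). Under tails of index $\alpha$, its minimax estimation rate is $n^{-1/\alpha}$ (Theorems 7.1 and 7.2).
3. The criterion of Theorem 3.4 fails. For generic coefficients and every mechanism, all real values of the coefficient are compatible with the data.

Two qualifications apply. The additional information lies in rare events, and Gaussian errors can be exceptional. Also, genericity requires the sources in $\mathcal F$ to be active, just as the assumption of TDE requires each bidirected edge to carry dependence. Theorem 6.1 addresses the case in which $\mathcal F$ is unknown.

### 1.1. Related Work

The closest work is TDE. Our linear system for the coefficients and its reduction to disjoint paths follow their argument, with a larger set of equations. Wang and Drton (2023) recover bow-free graphs under similar confounding.

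When hidden variables act linearly, identification follows from overcomplete independent component analysis (ICA); see Eriksson and Koivunen (2004), Salehkaleybar et al. (2020) and Dai et al. (2026). Liu, Robeva and Wang (2021) distinguish one source with three children from three pairwise sources through vanishing cumulants. Example 1.1 shows that this tool is unavailable under (1.2).

The hidden structure in (1.2) is that of the marginal DAGs of Evans (2016). Its inequality constraints have been used to test for common causes and for network nonlocality (Fritz, 2012; Steudel and Ay, 2015; Kela et al., 2020). Renou et al. (2019) brought the inequality of Finner (1992) to that literature. Here we use it for point identification.

Gnecco et al. (2021) infer causal order from extremes in linear models with independent heavy-tailed noise. Slow rates for parameters identified by rare events are familiar in econometrics (Khan and Tamer, 2010). The intersection condition in Section 6 also appears in uniqueness theorems for sparse dictionaries (Garfinkle and Hillar, 2019), where sparsity is assumed. In our setting, sparsity of the extremes follows from (1.2).

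### 1.2. Organization of the Paper

Section 2 defines the model and the genericity assumption. Sections 3 and 4 give the criterion and its certification. Section 5 proves that the assumption is generic. Section 6 treats unknown graphs and overcomplete mixtures, Section 7 treats estimation, and Section 8 lists open problems.

### 1.3. Notation

Let $V=\{1,\dots,p\}$ with $p\ge2$. We write $\mathrm{pa}(v)$ and $\mathrm{an}(v)$ for parents and ancestors in $\mathcal G$, with $v\in\mathrm{an}(v)$. The space $\mathbb R^{\mathcal G}$ consists of the matrices $\Lambda=(\lambda_{wv})$ supported on the edges, and $B_\Lambda=(I-\Lambda)^{-T}$.

A *complex* $\Delta$ is a family of subsets of $V$, called faces, that contains all singletons and is closed under taking subsets. Its maximal faces are its *facets*, and they form the family $\mathcal F$. The *skeleton* has an edge $u\leftrightarrow v$ for each face with two elements. The set $\mathrm{Sib}(v)$ consists of $v$ and its neighbors in the skeleton.

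We regard $\mathbb R^F$ as a coordinate subspace of $\mathbb R^V$. A vector $a\in\mathbb R^V$ *meets* $F$ if $a_F\neq0$.

## 2. Linear Models with Hidden Sources and Identifiability

**Definition 2.1.** Let $(U_F)_{F\in\mathcal F}$ be independent and uniform on $[0,1]$. A *mechanism* is a random vector of the form (1.2) with Borel functions $g_v$. We write $\varepsilon\in\mathcal M(\Delta)$ if $\varepsilon$ has the distribution of a mechanism.

One uniform variable can encode countably many independent ones. The definition therefore covers private noise, sources of any dimension, and sources attached to smaller faces. Every element of $\mathcal M(\Delta)$ satisfies the Markov property that TDE impose for the skeleton.

**Definition 2.2.** Let $X=B_\Lambda\varepsilon$ with $\varepsilon\in\mathcal M(\Delta)$. The *fiber* of $X$ is
$$\{\tilde\Lambda\in\mathbb R^{\mathcal G}:(I-\tilde\Lambda)^TX\in\mathcal M(\Delta)\}.$$
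A set of coefficients is *generically identifiable* if it is constant on the fiber for generic $(\Lambda,\varepsilon)$.

**Problem.** Given $(\mathcal G,\Delta)$, decide which coefficients are generically identifiable.

For $\Lambda$, generic means outside a fixed Lebesgue null set. For $\varepsilon$, we need one more notion. A random vector $(Y_1,\dots,Y_q)$ with $q\ge2$ *has no common source* if it is distributed as $q$ functions of independent variables, none of which enters all $q$ functions. If $\varepsilon\in\mathcal M(\Delta)$ and $S\notin\Delta$, then $\varepsilon_S$ has no common source.

**Assumption 1.** There are no vectors $a_1,\dots,a_q$, $2\le q\le p$, that all meet the same facet and for which $(a_1^T\varepsilon,\dots,a_q^T\varepsilon)$ has no common source.

For $q=2$, having no common source means independence, and the statement is Assumption 1 of TDE. We call $\varepsilon$ generic if Assumption 1 holds. Section 5 justifies this in terms of both measure and category.

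## 3. Necessary and Sufficient Conditions for Generic Identifiability

For a $p\times p$ matrix $A$, let $A[F]$ be the set of indices of the rows that meet $F$.

**Lemma 3.1.** *Let $\varepsilon\in\mathcal M(\Delta)$, and let $\tilde\Delta$ be a complex on $V$. If $A[F]\in\tilde\Delta$ for all $F\in\mathcal F$, then $A\varepsilon\in\mathcal M(\tilde\Delta)$. Under Assumption 1, the converse holds.*

*Proof.* The source $U_F$ enters only the coordinates of $A\varepsilon$ indexed by $A[F]$. This gives the first claim. Conversely, suppose that $A\varepsilon\in\mathcal M(\tilde\Delta)$ and $A[F]\notin\tilde\Delta$. Then $A[F]$ has at least two elements, and the corresponding coordinates have no common source. Their rows all meet $F$, contrary to Assumption 1. ∎

**Definition 3.2.** Write $u\preceq v$ if every facet containing $u$ contains $v$. The set of *removable ancestors* of $v$ is
$$R_v=\{u\in\mathrm{an}(v):u\not\preceq v\}.$$
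For $Q\subseteq\mathrm{pa}(v)$, let $r^v_Q$ be the largest number of vertex-disjoint directed paths from $R_v$ to $Q$. Paths without edges are allowed.

**Lemma 3.3.** *Every $\tilde\Lambda\in\mathbb R^{\mathcal G}$ that solves*
$$\big[(B_\Lambda)_{\mathrm{pa}(v),R_v}\big]^T\big(\tilde\lambda_{\mathrm{pa}(v),v}-\lambda_{\mathrm{pa}(v),v}\big)=0,\qquad v\in V, \tag{3.1}$$
*belongs to the fiber. Under Assumption 1, the fiber has no other elements.*

*Proof.* The residual vector is $A\varepsilon$, where
$$A=(I-\tilde\Lambda)^TB_\Lambda=I-(\tilde\Lambda-\Lambda)^TB_\Lambda. \tag{3.2}$$
We have $a_{vv}=1$, and $a_{vu}=0$ unless $u\in\mathrm{an}(v)$. Hence $A[F]\supseteq F$. Since $F$ is a facet, $A[F]$ is a face exactly when $A[F]=F$. This holds for all facets exactly when $a_{vu}=0$ for all $v$ and all $u\in R_v$, which is (3.1). Now apply Lemma 3.1. ∎

**Theorem 3.4.** *Let $Q\subseteq\mathrm{pa}(v)$. The vector $\lambda_{Q,v}$ is generically identifiable if and only if*
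$$r^v_{\mathrm{pa}(v)\setminus Q}=r^v_{\mathrm{pa}(v)}-|Q|. \tag{3.3}$$
*If (3.3) fails for $Q=\{u\}$, then for generic $\Lambda$ and every $\varepsilon\in\mathcal M(\Delta)$, the coefficient $\tilde\lambda_{uv}$ takes every real value on the fiber.*

*Proof.* All vectors in the kernel of a matrix vanish on $Q$ exactly when deleting the columns in $Q$ lowers the rank by $|Q|$. By the Lindström–Gessel–Viennot lemma, the generic rank of $(B_\Lambda)_{S,R}$ is the largest number of vertex-disjoint directed paths from $R$ to $S$ (Sullivant, Talaska and Draisma, 2010). Both claims now follow from Lemma 3.3. ∎

**Corollary 3.5.**

1. *If $\Delta$ consists of all cliques of its skeleton, then (3.3) is the criterion of TDE. For any $\Delta$, their criterion for the skeleton implies (3.3).*
2. *Suppose that every facet has at most two elements, and that no edge $u\to v$ has $\mathrm{Sib}(u)=\{u,v\}$. Then all of $\Lambda$ is generically identifiable.*
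3. *If the facets are all the sets of size $k$, for some $k<p$, then all of $\Lambda$ is generically identifiable for every DAG.*

*Proof.* TDE use the system (3.1) with $R_v$ replaced by $\{u\in\mathrm{an}(v):\mathrm{Sib}(u)\not\subseteq\mathrm{Sib}(v)\}$. The relation $u\preceq v$ implies $\mathrm{Sib}(u)\subseteq\mathrm{Sib}(v)$, and the converse holds when the facets are the maximal cliques. This proves part 1. In parts 2 and 3 we have $\mathrm{pa}(v)\subseteq R_v$, so $r^v_Q=|Q|$. ∎

**Example 3.1.** In Example 1.1, $R_2=\{1\}$ and $R_3=\{1,2\}$, so all coefficients are identifiable. Replacing the three sources by one source on $\{1,2,3\}$ leaves the skeleton unchanged, but it makes every $R_v$ empty. Identifiability in the hidden variable model is therefore not determined by the mixed graph.

## 4. Certifying Identifiability

**Theorem 4.1.** *Given $\mathcal G$ and $\mathcal F$, condition (3.3) can be decided in time $O(p^2|\mathcal F|+p^3)$.*

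*Proof.* Computing $\preceq$ takes $O(p^2|\mathcal F|)$ steps. To compute $r^v_Q$, use the flow construction of TDE: join a source to $R_v$, join $Q$ to a sink, and give each vertex of $\mathcal G$ capacity one. By Menger's theorem, the maximum flow is $r^v_Q$. It is found with at most $p$ augmenting paths, and (3.3) requires two such flows. ∎

## 5. The Genericity Condition for the Error Distribution

### 5.1. Detecting a Common Source

**Lemma 5.1** (Finner, 1992). *Let $W_1,\dots,W_q$ be nonnegative functions of finitely many independent random variables, each of which enters at most $k$ of the functions. Then $E\prod_iW_i\le\prod_i(EW_i^k)^{1/k}$.*

If $(Y_1,\dots,Y_q)$ has no common source, we may take $k=q-1$. For Borel sets $E_i$ and $r>0$, we obtain
$$P(Y_i\in E_i\text{ for all }i)\le\prod_iP(Y_i\in E_i)^{1/(q-1)}, \tag{5.1}$$
$$E\min_i|Y_i|^{rq/(q-1)}\le\prod_i\big(E|Y_i|^r\big)^{1/(q-1)}. \tag{5.2}$$
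Assumption 1 is therefore implied by the following condition.

**(V)** Whenever $a_1,\dots,a_q$, $2\le q\le p$, all meet the same facet, there is an $s>0$ with
$$P\big(\min_i|a_i^T\varepsilon|>s\big)>\prod_iP\big(|a_i^T\varepsilon|\ge s\big)^{1/(q-1)}. \tag{5.3}$$

**Definition 5.2.** A vector $\varepsilon\in\mathcal M(\Delta)$ is *tail-faithful with index* $\alpha\in(0,\infty)$ if:

- it has finite moments of all orders below $\alpha$;
- for every finite nonempty family of vectors $a_i$ that all meet the same facet, $\min_i|a_i^T\varepsilon|$ has no finite moment of order above $\alpha$.

**Lemma 5.3.** *A tail-faithful vector satisfies (V), and hence Assumption 1.*

*Proof.* Suppose that (5.3) fails for all $s$. Markov's inequality gives $P(\min_i|a_i^T\varepsilon|>s)=O(s^{-rq/(q-1)})$ for each $r<\alpha$. Taking $r$ close to $\alpha$ yields a finite moment of order above $\alpha$. ∎

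### 5.2. Almost Every Mechanism

For $1\le r<\infty$, the mechanisms with finite $r$-th moments form a Banach space $\mathcal H_r$ under the $L^r$ norm. The analogue of "Lebesgue almost every" in such a space is *prevalence* (Hunt, Sauer and Yorke, 1992). In particular, a Borel set is prevalent if its complement meets every line in some fixed direction in a null set. We show that the exceptional set meets each such line in a bounded number of points.

For each facet, let $Z_F$ be a function of $U_F$ that is spherically symmetric in $\mathbb R^F$ and satisfies
$$P(\|Z_F\|>t)\asymp t^{-r}(\log t)^{-2}\qquad(t\to\infty).$$
Put $\varepsilon^*=\sum_FZ_F\in\mathcal H_r$.

**Theorem 5.4.** *For every $\varepsilon\in\mathcal H_r$, the mechanism $\varepsilon+\theta\varepsilon^*$ is tail-faithful with index $r$ for all but at most $\sum_{F\in\mathcal F}|F|$ real numbers $\theta$. The mechanisms that are tail-faithful with index $r$ form a prevalent and residual subset of $\mathcal H_r$.*

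Here $\varepsilon$ and $\varepsilon^*$ are functions of the same sources, so their tails could cancel. The proof shows that this happens for few $\theta$.

*Proof.* Suppose there are more exceptional values. Then one facet $F$ accounts for $|F|+1$ distinct values $\theta_0,\dots,\theta_{|F|}$. For each $j$ there is a finite family $(a_{ji})_i$ of vectors meeting $F$ such that
$$M_j=\min_i\big|a_{ji}^T(\varepsilon+\theta_j\varepsilon^*)\big|$$
has a finite moment of some order above $r$.

Condition on $G_t=\{\|Z_F\|>t\}$ and let $t\to\infty$. For each $\eta>0$, Markov's inequality gives $P(M_j>\eta t)=o(P(G_t))$. So $M_j=o_P(t)$ under the conditional law. The variables $\varepsilon_v$, $v\notin F$, and $Z_{F'}$, $F'\ne F$, are independent of $U_F$. Conditioning does not change their distribution, and they are also $o_P(t)$. Hence
$$\min_i\big|(a_{ji})_F^T(\varepsilon_F+\theta_jZ_F)\big|=o_P(t),\qquad j=0,\dots,|F|. \tag{5.4}$$

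Select one index $i_j$ for each $j$, and put $c_j=(a_{ji_j})_F$. These are $|F|+1$ nonzero vectors in $\mathbb R^F$. Choose a linear relation $\sum_j\gamma_jc_j=0$ with minimal nonempty support. Its support has at least two elements. Define
$$b=\sum_j\gamma_j\theta_jc_j.$$
Then $b\ne0$. Otherwise, for $l$ in the support, the coefficients $\gamma_j(\theta_j-\theta_l)$ would give a nontrivial relation with smaller support. Moreover,
$$\sum_j\gamma_jc_j^T(\varepsilon_F+\theta_jZ_F)=b^TZ_F.$$

The finitely many selections produce a finite nonrandom set $\mathcal B$ of nonzero vectors $b$. Selecting the minimizing indices in (5.4) gives $\min_{b\in\mathcal B}|b^TZ_F|=o_P(t)$. But given $G_t$, the vector $Z_F$ has norm above $t$ and a uniformly distributed direction. This is a contradiction.

It remains to check measurability and category. Fix $F$, integers $q$ and $N$, and a rational $s>r$. Consider the mechanisms for which some $a_1,\dots,a_q$ satisfy
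$$\|a_i\|\le N,\qquad\|(a_i)_F\|\ge1/N,\qquad E\min_i|a_i^T\varepsilon|^s\le N.$$
They form a closed set, by compactness and Fatou's lemma. The exceptional set is the countable union of these sets, so it is Borel. Each of them has empty interior by the first claim. ∎

### 5.3. Light Tails

Typical elements of $\mathcal H_r$ have heavy tails. In the sense of category, Assumption 1 remains generic when light tails are imposed.

**Theorem 5.5.** *Let $\mathcal H$ be a Fréchet space of mechanisms with the following properties.*

- *Convergence in $\mathcal H$ implies convergence in probability.*
- *The bounded mechanisms form a dense subspace.*
- *Uniformly bounded sequences that tend to zero in probability tend to zero in $\mathcal H$.*

*Then (V) holds on a residual subset of $\mathcal H$.*

Examples are $\bigcap_r\mathcal H_r$ and the Orlicz space of mechanisms with $E\exp(c\|\varepsilon\|^2)<\infty$ for all $c$.

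*Proof.* Fix $F$, $q$ and a compact set $K$ of $q$-tuples of vectors meeting $F$. Countably many such sets cover all tuples in (V). Let $O_K$ be the set of mechanisms for which every tuple in $K$ satisfies (5.3) for some $s$. By the portmanteau theorem, (5.3) is an open condition on the mechanism and the tuple jointly. Since $K$ is compact, $O_K$ is open.

To see that $O_K$ is dense, take a bounded $\varepsilon$. Choose $s$ such that $|a_i^T\varepsilon|<s$ almost surely for all tuples in $K$. By compactness and scaling, there is a finite set $D\subset\mathbb R^F$ such that each tuple in $K$ has a point $z\in D$ with $\min_i|a_i^Tz|>2s$. Let $Z$ be a function of $U_F$ that is zero with probability $1-\tau$ and is otherwise uniform on $D$.

For $\varepsilon+Z$, the left side of (5.3) is at least $\tau/|D|$, and the right side is at most $\tau^{q/(q-1)}$. So $\varepsilon+Z\in O_K$ for small $\tau$, and $Z\to0$ in $\mathcal H$ as $\tau\to0$. ∎

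The negative half of Theorem 3.4 holds for every mechanism. Its criterion is therefore the same whether genericity is defined by Assumption 1, by prevalence in $\mathcal H_r$, or by category in any of these spaces.

### 5.4. Polynomial Tails

For $\alpha,c>0$ and $C\ge1$, let $\mathcal T_\alpha(c,C)$ consist of the $\varepsilon\in\mathcal M(\Delta)$ such that
$$P(|\varepsilon_v|>t)\le Ct^{-\alpha},\qquad P(\varepsilon_F\in E)\ge c\int_E\|x\|^{-\alpha-|F|}\,dx \tag{5.5}$$
for all $v$, all $t>0$, all facets $F$ and all Borel sets $E\subseteq\{x\in\mathbb R^F:\|x\|\ge1\}$.

With suitable constants, this class contains the sums of independent multivariate $t_\alpha$ vectors, one on each facet. It also contains the nonadditive model $\varepsilon_v=\xi_v\max_{F\ni v}T_F$, with independent Pareto variables $T_F$ of index $\alpha$ and independent $\xi_v\sim N(1,1)$.

If $v\notin F$, then $F\cup\{v\}$ is not a face. Hence (5.1) gives
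$$P\big(\min_{w\in F}|\varepsilon_w|>t,\ |\varepsilon_v|>s\big)\le C^2t^{-\alpha}s^{-\alpha/(p-1)},\qquad t>0,\ s\ge1. \tag{5.6}$$

**Proposition 5.6.** *Every element of $\mathcal T_\alpha(c,C)$ is tail-faithful with index $\alpha$.*

*Proof.* Let $a_1,\dots,a_q$ meet $F$. Choose a ball $D\subset\mathbb R^F$ on which $\min_w|x_w|>1$ and $\min_i|a_i^Tx|\ge\kappa>0$. By (5.5), $P(\varepsilon_F\in tD)\ge c't^{-\alpha}$ for $t\ge1$. By (5.6) with a large constant $s$, at least half of this probability has $|\varepsilon_v|\le s$ for all $v\notin F$. Thus $P(\min_i|a_i^T\varepsilon|>\kappa t/2)\ge c't^{-\alpha}/2$ for large $t$. ∎

**Example 5.1** (A non-generic distribution). Let the facets be all the pairs, and let $\varepsilon$ be Gaussian with a strictly diagonally dominant covariance matrix. Such a matrix is a sum of positive semidefinite matrices supported on pairs, so $\varepsilon\in\mathcal M(\Delta)$. Strict diagonal dominance is an open condition. Hence the fiber contains a neighborhood of $\Lambda$.

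## 6. Unknown Graphs and Overcomplete Mixtures

We first allow a competing model to have any directed graph, possibly cyclic, and any complex. Write $|\Delta|$ for the number of faces.

**Theorem 6.1.** *Let $X=B_\Lambda\varepsilon$ with $\Lambda\in\mathbb R^{\mathcal G}$ and $\varepsilon$ satisfying Assumption 1. Suppose that $(I-\tilde\Lambda)^TX\in\mathcal M(\tilde\Delta)$, where $\tilde\Lambda$ has zero diagonal and $I-\tilde\Lambda$ is invertible.*

1. *We have $|\tilde\Delta|\ge|\Delta|$.*
2. *If $|\tilde\Delta|=|\Delta|$, and $u\preceq v$ holds only for $u=v$, then $\tilde\Lambda=\Lambda$ and $\tilde\Delta=\Delta$.*
3. *Suppose that all faces of $\tilde\Delta$ have at most $k$ elements, and that each singleton is an intersection of $k$-element facets of $\Delta$. Then $\tilde\Lambda=\Lambda$ and $\tilde\Delta\supseteq\Delta$.*

*Proof.* The matrix $A=(I-\tilde\Lambda)^TB_\Lambda$ is invertible. So some permutation $\sigma$ has $a_{\sigma(u)u}\ne0$ for all $u$. Lemma 3.1 gives $\sigma(F)\subseteq A[F]\in\tilde\Delta$ for each facet $F$. Thus $\sigma(\Delta)\subseteq\tilde\Delta$, which proves part 1.

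In part 2, each $\sigma(F)$ is a facet of $\tilde\Delta$, so $A[F]=\sigma(F)$. In part 3, the same equality holds for the $k$-element facets, by cardinality. In both cases, intersecting over these facets that contain $u$ shows that column $u$ of $A$ is supported on $\{\sigma(u)\}$.

Row $\sigma(u)$ of $(I-\tilde\Lambda)^T$ is therefore a multiple of row $u$ of $(I-\Lambda)^T$. Its diagonal entry is one, so either $\sigma(u)=u$ or $\sigma(u)\to u$ in $\mathcal G$. As in Shimizu et al. (2006), acyclicity forces $\sigma$ to be the identity. The multiples then equal one. ∎

For instance, suppose it is known only that each source affects at most two variables. If every variable is confounded with at least two others, then part 3 identifies the DAG and its coefficients. The confounded pairs are those of the smallest compatible complex.

If some variables in (1.1) are unobserved, the data are $B\varepsilon$ for a matrix $B$ with more columns than rows. The next result is a counterpart of the uniqueness theorem of overcomplete ICA for errors that are dependent as in (1.2). The competing errors are subject to no moment condition.

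**Theorem 6.2.** *Let $\varepsilon\in\mathcal M(\Delta)$ be tail-faithful, and let $B\in\mathbb R^{d\times p}$. Suppose that $B\varepsilon$ has the distribution of $\tilde B\tilde\varepsilon$, where $\tilde B\in\mathbb R^{d\times m}$ and $\tilde\varepsilon\in\mathcal M(\tilde\Delta)$ for a complex $\tilde\Delta$ on $m$ vertices. Then, for each facet $F$ of $\Delta$, some facet $\tilde F$ of $\tilde\Delta$ satisfies $B\,\mathbb R^F\subseteq\tilde B\,\mathbb R^{\tilde F}$.*

*Proof.* Let $\alpha$ be the index of $\varepsilon$. Choose $r<\alpha$ with $r(1+1/m)>\alpha$.

We first replace $\tilde\varepsilon$ by a mechanism in $L^r$. Write $Y(\tilde U)=\tilde B\tilde g(\tilde U)$, which is in $L^r$. By Fubini's theorem, there is a point $u$ such that $Y(\tilde U_{\mathcal S},u_{\mathcal S^c})\in L^r$ for every set $\mathcal S$ of facets of $\tilde\Delta$. Möbius inversion gives $Y=\sum_{\mathcal S}Y_{\mathcal S}$, where
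$$Y_{\mathcal S}=\sum_{\mathcal S'\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal S'|}\,Y(\tilde U_{\mathcal S'},u_{(\mathcal S')^c}).$$
The alternating sum annihilates $\tilde g_w$ unless $w$ belongs to every member of $\mathcal S$. So $Y_{\mathcal S}$ takes values in $\tilde B\,\mathbb R^{\cap\mathcal S}$, where the empty intersection is the whole vertex set. A linear right inverse gives $Y_{\mathcal S}=\tilde Bh_{\mathcal S}$, with $h_{\mathcal S}\in L^r$ a function of $\tilde U_{\mathcal S}$ supported on $\cap\mathcal S$. Then $\sum_{\mathcal S}h_{\mathcal S}$ is a mechanism for $\tilde\Delta$, and we use it in place of $\tilde\varepsilon$.

Suppose the conclusion fails for $F$. For each $\tilde F$, choose a vector $c_{\tilde F}$ orthogonal to $\tilde B\,\mathbb R^{\tilde F}$ but not to $B\,\mathbb R^F$. For a constant $K$,
$$\min_{\tilde F}|c_{\tilde F}^TY|\le K\min_{\tilde F}\max_{w\notin\tilde F}|\tilde\varepsilon_w|\le K\max_{S\notin\tilde\Delta}\min_{w\in S}|\tilde\varepsilon_w|,$$
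with empty maxima read as zero. The second inequality holds because the maximizing vertices, one for each $\tilde F$, form a set contained in no facet. By (5.2), the right side has a finite moment of order $r(1+1/m)>\alpha$. But the vectors $B^Tc_{\tilde F}$ all meet $F$, which contradicts tail-faithfulness. ∎

**Corollary 6.3.** *In Theorem 6.2, suppose that both complexes have faces of size at most two and that $m\le p$. Suppose also that every vertex of $\Delta$ has at least two neighbors, and that any four or fewer columns of $B$ are linearly independent. Then $\tilde B$ equals $B$ up to the order and scale of its columns.*

*Proof.* The columns of $B$ span $p$ lines, and the edges of $\Delta$ span planes. Each plane contains two independent columns of $\tilde B$. A nonzero vector in two of the planes lies on one of the lines.

Suppose that $j$ lines contain no nonzero column of $\tilde B$. A plane containing $i$ of these lines needs $i$ columns that lie on none of the $p$ lines, and such a column serves only one plane. Each line lies in at least two planes, so $m\ge(p-j)+2j$. Hence $j=0$ and $m=p$. ∎

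## 7. Causal Effect Estimation

Let $(\mathcal G,\Delta)$ be known, with $V\notin\Delta$, and let $X^1,\dots,X^n$ be an i.i.d. sample. Fix a generic $\Lambda_0$ and a closed ball $\mathcal N$ around it on which the ranks in Theorem 3.4 keep their generic values. Let $\Theta\supseteq\mathcal N$ be any compact subset of $\mathbb R^{\mathcal G}$.

With residuals $e^i=(I-\tilde\Lambda)^TX^i$, let $\hat\Lambda$ be a measurable minimizer over $\Theta$ of
$$\ell_n(\tilde\Lambda)=\max_{i\le n}\ \max_{F\in\mathcal F,\ v\notin F}\ |e^i_v|^{1/p}\min_{w\in F}|e^i_w|.$$
This loss penalizes observations whose residuals are large on a facet and at one more vertex. It does not depend on $\alpha$.

### 7.1. Rate of Convergence

**Theorem 7.1.** *If $\lambda_{uv}$ satisfies the criterion of Theorem 3.4, then $\hat\lambda_{uv}-\lambda_{uv}=O_P(n^{-1/\alpha})$, uniformly over $\Lambda\in\mathcal N$ and $\varepsilon\in\mathcal T_\alpha(c,C)$.*

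*Proof.* Let $v'\notin F$. Splitting $|\varepsilon_{v'}|$ into dyadic ranges and using (5.6), we get
$$P\big(|\varepsilon_{v'}|^{1/p}\min_{w\in F}|\varepsilon_w|>x\big)\le Cx^{-\alpha}+C^2x^{-\alpha}\sum_{j\ge0}2^{\alpha(j+1)/p-\alpha j/(p-1)}=O(x^{-\alpha}).$$
A union bound gives $\ell_n(\Lambda)=O_P(n^{1/\alpha})$.

By compactness, there are $\kappa>0$ and, for each facet $F$, finitely many balls in $\{x\in\mathbb R^F:\min_w|x_w|>1\}$ with the following property. For any $p$ unit vectors $a_j\in\mathbb R^F$, one of the balls satisfies $\min_j|a_j^Tx|\ge\kappa$ throughout.

Put $t=\gamma n^{1/\alpha}$, and consider three events.

- For every facet $F$ and each of its balls $D$, some observation has $\varepsilon^i_F\in tD$.
- Every observation with $\min_{w\in F}|\varepsilon^i_w|>t$ for a facet $F$ has all its coordinates outside $F$ bounded by $s$.
- The loss satisfies $\ell_n(\Lambda)\le Mn^{1/\alpha}$.

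For large $n$, the first event fails with probability $O(\exp(-c'\gamma^{-\alpha}))$, by (5.5). The second fails with probability $O(\gamma^{-\alpha}s^{-\alpha/(p-1)})$, by (5.6). Choosing $\gamma$ small and then $s$ and $M$ large, we make all three hold with probability as close to one as desired.

Work on their intersection. Let $a_w$ be the rows of $A=(I-\hat\Lambda)^TB_\Lambda$. Their $\ell^1$ norms are bounded by a constant $K$. Take a facet $F\not\ni v$ with $(a_v)_F\ne0$. Since $a_{ww}=1$, we have $\|(a_w)_F\|\ge1$ for $w\in F$. Apply the property of the balls to the normalized vectors $(a_w)_F$, $w\in F\cup\{v\}$. For large $n$, this yields an observation with
$$|e^i_w|\ge\kappa t-Ks\ge\kappa t/2\quad(w\in F),\qquad |e^i_v|\ge\kappa t\|(a_v)_F\|-Ks.$$
Since $\ell_n(\hat\Lambda)\le\ell_n(\Lambda)$, we also have $|e^i_v|\le(2M/(\kappa\gamma))^p$. Hence $\|(a_v)_F\|=O(n^{-1/\alpha})$.

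The facets that omit $v$ cover $R_v$. By (3.2), the left side of (3.1) for $v$, evaluated at $\hat\Lambda$, is therefore $O(n^{-1/\alpha})$. By the criterion, $\hat\lambda_{uv}-\lambda_{uv}$ is a linear combination of its entries. The coefficients of this combination are bounded on $\mathcal N$ because the ranks are constant there. ∎

**Remark 7.1.** Independence of the sources enters this proof only through (5.6). If their joint density lies between $1/\Gamma$ and $\Gamma$, then (5.1) holds with an extra factor $\Gamma^3$. So for errors satisfying (5.5), the rate is unchanged for every finite $\Gamma$.

### 7.2. Optimality

**Theorem 7.2.** *Suppose that $\lambda_{uv}$ fails the criterion of TDE for the skeleton of $\Delta$. Let $\alpha>0$, and let $c$ be small enough and $C$ large enough. There is an $\eta>0$ such that, for all large $n$ and every estimator $\check\lambda$,*
$$\sup_{\Lambda\in\mathcal N,\ \varepsilon\in\mathcal T_\alpha(c,C)}P\big(|\check\lambda-\lambda_{uv}|\ge\eta n^{-1/\alpha}\big)\ge\tfrac14.$$

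In particular, such an effect cannot be estimated uniformly at rate $n^{-1/2}$ when $\alpha>2$. The proof hides a small change of the coefficient in the confounding mechanism, except on rare events. It uses a parity construction in the spirit of Evans (2018, 2021).

**Lemma 7.3.** *Let $(T_F)_{F\in\mathcal F}$ and $(\xi_w)_{w\in V}$ be independent random vectors, and let $\varepsilon_w$ be a function of $\xi_w$ and $(T_F)_{F\ni w}$. Take finitely many sets $C_j$ with $v\in C_j\subseteq\mathrm{Sib}(v)$. For $w\in C_j$, let $f_{jw}$ be a function of the same arguments as $\varepsilon_w$, with mean zero over $\xi_w$. Suppose that $\sum_j\|f_{jw}\|_\infty\le1$ for every $w$. Then, under the weight*
$$1+\sum_j\prod_{w\in C_j}f_{jw}, \tag{7.1}$$
*the vector $\varepsilon$ belongs to $\mathcal M(\Delta)$.*

*Proof.* For $w\in C_j\setminus\{v\}$, attach an independent fair sign $s_{jw}$ to the face $\{v,w\}$. Put $s_{jv}=\prod_{w\in C_j\setminus\{v\}}s_{jw}$. Given the signs and the $T_F$, draw the $\xi_w$ independently, with densities $1+\sum_js_{jw}f_{jw}$ relative to their original laws. This defines an element of $\mathcal M(\Delta)$.

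Expand the product of these densities and average over the signs. A term survives only if, for each $j$, the set of vertices contributing the index $j$ is empty or equals $C_j$. Every $C_j$ contains $v$, so at most one index occurs in a surviving term. The average is therefore (7.1). ∎

*Proof of Theorem 7.2.*

*Step 1: the base model.* Take the following variables to be independent.

- For each facet, $T_F$ satisfies $P(T_F>t)=t^{-\alpha}$ for $t\ge1$.
- For $w\in F$, the variable $\xi_{wF}$ is zero with probability $1/2$ and is otherwise uniform on $[-1,1]$.
- The variable $\zeta$ has the logistic density $k$.

Set
$$\varepsilon_w=\sum_{F\ni w}T_F\xi_{wF}+\mathbf 1\{w=v\}\zeta.$$
The upper bound in (5.5) is immediate. For the lower bound, restrict to the event that the $\xi_{wF}$ of the facet $F$ are nonzero, all other $\xi_{wF'}$ vanish, and $|\zeta|\le1$. This event contributes a density at $x$ of at least a constant times $\int_{\|x\|+1}^\infty t^{-|F|-\alpha-1}\,dt$. We take $c$ and $C$ such that $\varepsilon\in\mathcal T_\alpha(2c,C/2)$.

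Since the criterion of TDE fails, there is a $\delta\in\mathbb R^{\mathrm{pa}(v)}$ with $\delta_u=1$ such that $a=B_{\Lambda_0}^T\delta$ is supported on vertices $w\ne v$ with $\mathrm{Sib}(w)\subseteq\mathrm{Sib}(v)$. For $h>0$, obtain $\Lambda_h$ by adding $h\delta$ to column $v$ of $\Lambda_0$. The data generated by $(\Lambda_h,\varepsilon)$ are also generated by $\Lambda_0$ with $\varepsilon_v$ replaced by $\varepsilon_v+ha^T\varepsilon$.

Write $a^T\varepsilon=\sum_FT_Fy_F$, where $y_F=\sum_{w\in F}a_w\xi_{wF}$. Each $y_F$ is bounded, and it vanishes unless $F\subseteq\mathrm{Sib}(v)$. The modified errors have the distribution of $\varepsilon$ under the weight
$$L=k\Big(\zeta-h\sum_FT_Fy_F\Big)\Big/k(\zeta).$$

*Step 2: truncation.* The functions $\psi_j=k^{(j)}/k$ are bounded, and $E\psi_j(\zeta)=0$ for $j\ge1$. Fix an integer $J\ge\alpha$ and a small constant $\rho>0$. Define
$$m_F=hT_F\mathbf 1\{hT_F\le\rho\},\qquad L'=\sum_{j=0}^J\frac{\psi_j(\zeta)}{j!}\Big(-\sum_Fm_Fy_F\Big)^j.$$
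On the event $\{h\max_FT_F\le\rho\}$, Taylor's theorem gives $|L-L'|=O((h\max_FT_F)^{J+1})$. The expectation of this bound over the event is $O(h^\alpha)$. The complementary event has probability $O(h^\alpha)$. Moreover, $L'$ is bounded and $L$ has mean one over $\zeta$. Thus
$$E|L-L'|=O(h^\alpha). \tag{7.2}$$

*Step 3: realizing the truncated weight.* Expand $L'-1$. Each term is a constant times some $\psi_j(\zeta)$ with $j\ge1$, times a nonempty product of factors $m_F^ly_F^l$ with $l\ge1$, taken over distinct facets $F\subseteq\mathrm{Sib}(v)$.

Let $N_F=2^{|F|}\mathbf 1\{\xi_{wF}=0\text{ for all }w\in F\}$, which has mean one. In each term, replace each factor $m_F^ly_F^l$ by
$$m_F^l\big(y_F^l-E[y_F^l]N_F\big)+E[m_F^l]\,E[y_F^l]\,N_F. \tag{7.3}$$
Call the resulting weight $L''$. A single replacement changes the factor by a multiple of $(m_F^l-E[m_F^l])N_F$. The other factors do not involve $T_F$, and neither does $\varepsilon$ on the event $N_F\ne0$. So this change integrates to zero against every bounded function of $\varepsilon$. Hence $L'$ and $L''$ give $\varepsilon$ the same distribution.

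Both $y_F^l$ and $N_F$ are finite sums of products of bounded functions of the individual $\xi_{wF}$. Split each of these functions into its mean and a centered part. The expression in parentheses in (7.3) has mean zero, so its constant term vanishes. Every remaining occurrence of $m_F^l$ multiplies a centered function of some $\xi_{wF}$, and we assign it to that vertex $w\in F$.

Now collect the factors by vertex, treating $\zeta$ as private to $v$. This puts $L''$ in the form (7.1). Each $f_{jw}$ is centered, because it is a product of centered functions of distinct private variables, times a function of $(T_F)_{F\ni w}$. The number of terms does not depend on $h$ or $\rho$. In each term, the product of the norms of the factors is $O(\rho)$, so after rescaling each factor has norm $O(\rho^{1/p})$.

For small $\rho$, Lemma 7.3 applies and $1/2\le L''\le2$. The weight $L''$ therefore defines an error vector $\varepsilon''\in\mathcal T_\alpha(c,C)$.

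*Step 4: conclusion.* By (7.2), the data distributions of $(\Lambda_h,\varepsilon)$ and $(\Lambda_0,\varepsilon'')$ are at total variation distance $O(h^\alpha)$. Take $h=2\eta n^{-1/\alpha}$ with $\eta$ small. The distributions of the two samples are then at distance at most $1/2$, while the two values of $\lambda_{uv}$ differ by $h$. Le Cam's two-point bound gives the claim. ∎

### 7.3. Confidence Sets

Let $N$ be $p$ plus the number of sets $S=F\cup\{v\}$ with $F\in\mathcal F$ and $v\notin F$. For $\beta\in(0,1)$, put $d_n=\sqrt{\log(2N/\beta)/(2n)}$. Write $P_n$ for the empirical distribution. Let $\mathcal C_n$ consist of the $\tilde\Lambda\in\Theta$ whose residuals satisfy, for all such $S$ and all $s>0$,
$$P_n\big(\min_{w\in S}|e_w|>s\big)-d_n\le\prod_{w\in S}\big(P_n(|e_w|>s)+d_n\big)^{1/(|S|-1)}.$$

**Proposition 7.4.** *For every $\Lambda\in\Theta$, every $\varepsilon\in\mathcal M(\Delta)$ and every $n$, we have $P(\Lambda\in\mathcal C_n)\ge1-\beta$. Under (V), each compact set disjoint from the fiber is almost surely disjoint from $\mathcal C_n$ for all large $n$.*

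*Proof.* An empirical distribution function deviates from its mean by more than $d_n$ with probability at most $2e^{-2nd_n^2}$ (Massart, 1990). Coverage follows from this bound and (5.1).

Let $\tilde\Lambda$ lie outside the fiber. By the proof of Lemma 3.3, the rows of $A$ indexed by some $S=F\cup\{v\}$ all meet $F$. So (5.3) holds for these rows and some $s$. Its gap is lower semicontinuous in $\tilde\Lambda$, and finitely many pairs $(S,s)$ give a uniform positive gap on the compact set. The events involved are Boolean combinations of a bounded number of half-spaces, so their empirical probabilities converge uniformly almost surely. ∎

## 8. Conclusions

Under nonlinear confounding by independent sources, generic identifiability of direct effects is governed by which sets of variables share a source. Theorem 3.4 gives the complete answer. It reduces to the criterion of TDE when every clique has a source, and it can identify every coefficient in models with no independence constraint. For the additional effects, the tail index determines the optimal rate. Three questions remain open here.

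**Fixed light-tailed distributions.** When Assumption 1 fails, the fiber can be larger than the solution set of (3.1), as in Example 5.1. We have no general description of it.

**Computation.** The criterion can be checked in polynomial time, but the loss $\ell_n$ is not convex. We do not give an efficient algorithm for minimizing it.

**Hidden mediators.** Theorem 6.2 gives a necessary condition for two overcomplete models to agree. A complete criterion for hidden variables with observed parents would require a matching sufficient condition.
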